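\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[M/G/n queues with bounded waiting time]{The Mixing Time of the M/G/n Queue with Bounded Waiting Time via Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the workload vector of the $M/G/n$ queue in which a customer is admitted only if the waiting time would not exceed a threshold $K<\infty$. The service times are assumed to be bounded, with mean one and with a density of finite Fisher information. Let $\lambda$ be the arrival rate, $\beta=(\lambda-n)/\sqrt n$ and $\kappa=K\sqrt n$. We prove that the total variation mixing time is of exact order
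\[
1+\log\bigl(1+\min\{\beta^+,\sqrt n\}\bigr)+\min\{\kappa^2,\kappa/|\beta|\}
\]
for all $n$, $\lambda$ and $K$, with constants that depend only on the service distribution. The spectral gap is at least of order $\min\{1,\beta^2+\kappa^{-2}\}$. Some smoothness is necessary: for a bounded service distribution whose convolution powers are all singular, the gap of an overloaded system is exponentially small in $K$. The main tool is a coupling in which one system runs on a slowly deformed clock.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the time that a queue with an admission restriction needs to forget its initial state. For a workload process $V(t)$ with state space $\X$ and equilibrium distribution $\pi$, put
\[
d(x,t)=\|\PP_x(V(t)\in\cdot)-\pi\|_{TV},\qquad d(t)=\sup_{x\in\X}d(x,t),
\]
\[
\tmix=\inf\{t:d(t)\le1/4\},\qquad \rho=\limsup_{t\to\infty}d(t)^{1/t}.
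\]
We call $\tmix$ the \emph{mixing time} and, following Kolb, Stadje and W\"ubker \cite{KSW}, we call $1-\rho$ the \emph{spectral gap}. Our aim is to find how the speed of convergence depends on the load, the threshold and the number of servers in the following system.

\medskip
{\bf The model: bounded waiting time with $n$ servers.} Customers arrive in a Poisson stream of rate $\lambda>0$ and are served in order of arrival by $n\ge1$ servers. The service times are i.i.d.\ with distribution $G$, which has mean $1$ and support in $[0,b]$. Let $V_1(t)\le\dots\le V_n(t)$ be the ordered workloads. Each of them decreases at unit speed while it is positive. A customer arriving at time $t$ is admitted if $V_1(t-)\le K$, where $0\le K<\infty$, and the service time is then added to the smallest workload. The state space is
\[
\X=\{x:0\le x_1\le\dots\le x_n\le w(x)+b\},\qquad w(x)=\min\{x_1,K\}.
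\]
The case $n=1$ is Model 2 of \cite{KSW}, and $K=0$ is the Erlang loss system.

\medskip
{\bf Assumption (A).} $G$ has a density $g$ with finite Fisher information, that is, $\sqrt g\in H^1(\mathbb R)$.

\medskip
This holds for every $C^2$ density on $\mathbb R$ with support in $[0,b]$. We use the parameters
\[
\beta=\frac{\lambda-n}{\sqrt n},\quad\beta_*=\min\{\beta^+,\sqrt n\},\quad\kappa=K\sqrt n,
\]
\[
\Gamma=\min\{1,\beta^2+\kappa^{-2}\},\quad\Theta=\min\{\kappa^2,\kappa/|\beta|\},
\]
with $\Gamma=1$ and $\Theta=0$ if $K=0$. Under (A) we prove, for all $n$, $\lambda$ and $K$, that
\begin{equation}\label{main}
\tmix\asymp1+\log(1+\beta_*)+\Theta\qquad\text{and}\qquad1-\rho\ge c\,\Gamma,
\end{equation}
where the constants depend only on $G$.

The stationary theory of the single-server model is classical \cite{Da,BBH}. Rates of convergence were taken up in \cite{KSW}. For the truncated service policy that paper obtains gaps which are uniform in $\lambda$. For bounded waiting time, with $n=K=1$ and any bounded $G$, it gives the rate $|\log(1-e^{-\lambda})|/(b+1)$, which is exponentially small for large $\lambda$. By \eqref{main} the gap is in fact uniform in $\lambda$ under (A). We also show that for singular service distributions the deterioration can be real.

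For exponential service times there are sharp results on the Erlang loss system \cite{FRT,VZ} and on the $M/M/n$ queue \cite{GG,NVM}. They rest on the birth and death structure. For general service times there are coupling bounds for the single-server queue without admission control \cite{Th,LMT}, polynomial rates for Erlang--Sevastyanov systems \cite{Ve}, and a uniqueness theorem for the invariant law of the many-server diffusion limit \cite{AR}. We know of no earlier determination of the order of $\tmix$ for $0<K<\infty$, even for $n=1$. One difficulty is that a customer rejected by the fuller of two systems may be admitted by the other, so that common arrivals do not preserve their order. Another is that we have no formula for $\pi$ in general.

Our approach starts from the admission epochs, which satisfy a monotone recursion of the type studied in \cite{BCOQ}. Two copies that differ by at most $\delta$ can be merged within time $t$ by slowly deforming the clock of one of them. The price in total variation is of order $\delta\sqrt{n/t}$. Slow deformations are familiar from proofs of the Mermin--Wagner theorem \cite{Pf} and from coupling by change of measure \cite{ATW}. A change of measure for the many-server diffusion limit appears in \cite{AR}. To bring two copies close enough, we show that the number of idle servers exceeds $b(n-\lambda)^+$ by only $O(\sqrt n)$, whatever $K$ is. This allows us to linearize a convolution equation of the kind used by Reed \cite{Re}.

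Section 2 contains these estimates. In Section 3 we construct the coupling and prove the bound for the gap (Theorem \ref{T1}). Section 4 determines the mixing time (Theorem \ref{T2}) and discusses special cases. Section 5 treats singular service distributions (Theorem \ref{T3}).

\section{Analysis of the workload vector}

In Sections 2--4 we assume (A). Then $g$ is bounded, $\int|g'|<\infty$, and
\begin{equation}\label{shift}
\int\bigl(\sqrt{g(u-s)}-\sqrt{g(u)}\bigr)^2du\le Cs^2 .
\end{equation}
Let $a$ be a median of $G$, and let $G_e(r)=\int_0^{r^+}(1-G(s))\,ds$.

The letters $c,C$ denote positive constants that depend only on $G$. The letter $\eta$, with or without indices, denotes a nonnegative random variable with $\EE e^{\eta/C}\le2$. All three may change from line to line. By convexity, a linear combination of $\eta$'s with nonnegative weights of bounded sum is again an $\eta$, whatever their dependence.

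Let $\Pi$ be the arrival process. If $\lambda\le Cn$, the exponential form of Doob's inequality gives
\begin{equation}\label{poi}
\sup_I\bigl|\Pi(I)-\lambda|I|\bigr|\le\eta\sqrt n,
\end{equation}
where $I$ runs over the subintervals of a fixed interval of length at most $C$. For larger $\lambda$ we bound $\Pi$ from below by a thinned process and apply \eqref{poi} to that.

\subsection{The invariant distribution and the release times}

If nobody arrives during $K+b$ units of time, the system is empty regardless of its initial state. Hence Doeblin's condition holds, and $\pi$ exists and is unique.

Fix the initial state $x$. Write $w=w(x)$, $W(t)=w(V(t))$ and $U(t)=t+W(t)$. The process $U$ is nondecreasing and $U(0)=w$.

We keep a \emph{pool} of $n$ release times, one for each server. Initially it consists of $x_1,\dots,x_n$, and $A_0=0$. At step $k\ge1$ let $F_k$ be the smallest element of the pool, put
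\begin{equation}\label{rec}
A_k=\max\{A_{k-1},F_k-K\}+E_k,\qquad B_k=\max\{A_k,F_k\},\qquad D_k=B_k+S_k,
\end{equation}
and replace $F_k$ by $D_k$. Here $A_k$, $B_k$ and $D_k$ are the times of arrival, start of service and departure of the $k$th admitted customer. By the strong Markov property all $E_k$ and $S_k$ are independent, the $E_k$ being exponential with rate $\lambda$ and the $S_k$ having distribution $G$.

Let $A(t)$ be the number of admissions up to time $t$. Then $V(t)$ consists of the numbers $(p-t)^+$, with $p$ in the pool after step $A(t)$. The sequences $F_k,A_k,B_k$ are nondecreasing, and $F_k$ is the $k$th smallest of $x_1,\dots,x_n,D_1,\dots,D_{k-1}$. Moreover
\[
B_k=U(A_k-)\in[A_k,A_k+K].
\]
Let $\nu(I)=\#\{k:B_k\in I\}$.

\begin{lemma}\label{L1}
{\rm(a)} If $I$ is an interval of length $\ell$, then $\PP(\nu(I)>m)\le e^{-cm}$ for $m\ge2n(\ell+b)$. In particular $\EE\nu(I)\le Cn(\ell+1)$.

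{\rm(b)} Let $\lambda\ge c_0n$ with $0<c_0\le1$, and put $\gamma=c_0/16$. For $t\ge b/\gamma$,
\[
\PP(U(t)\le w+\gamma t)\le2e^{-c\,c_0nt}.
\]
\end{lemma}

\begin{proof}
(a) The customers counted by $\nu(I)$ are consecutive. The index of the first one is known before its service time is drawn. Their service times add up to at most $n(\ell+b)$. Now apply Hoeffding's inequality.

(b) On this event $W(s)<w\le K$ for $\gamma t<s\le t$. So all arrivals in $(\gamma t,t]$ are admitted, and $\Pi(\gamma t,t]\le\nu([w,w+\gamma t])$. Compare both sides with $c_0nt/4$, using (a).
\end{proof}

\begin{lemma}\label{L2}
Let $I$ be an interval of length at most $C$, and let $\mathcal S=[0,b]$ or $\mathcal S=[0,a)$. Then
\[
\sup_{m,v}\Bigl|\sum_{k\le m,\;B_k\in I}\bigl(\one\{D_k\le v,\,S_k\in\mathcal S\}-G(\mathcal S\cap[0,v-B_k])\bigr)\Bigr|\le\eta\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $z\ge C$. By Lemma \ref{L1} we may keep only the first $zn$ summands, at the expense of probability $e^{-cz}$. Only $v$ in an interval of length $|I|+b$ matters. Divide this interval dyadically, down to the level $j_0$ with $\sqrt n\le2^{j_0}<2\sqrt n$.

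The increment of the sum over an interval of level $j\le j_0$ is a martingale in $m$. Its differences are bounded by $1$, and their conditional variances add up to at most $Czn2^{-j}$. By Freedman's inequality \cite{Fr}, its maximal modulus exceeds $z\sqrt n\,2^{-j/4}$ with probability at most $2\exp(-cz2^{j/2})$. Summing over all intervals and levels, we get the bound $Cz\sqrt n$ at all grid points, with probability at least $1-Ce^{-cz}$.

Between neighboring grid points the indicators are monotone in $v$, and the sum of their conditional means changes by at most $Cz\sqrt n$.
\end{proof}

\subsection{The number of idle servers}

We measure the irregularity of a state by
\[
\Phi(x)=\frac1{\sqrt n}\sup_r\bigl|\#\{i:x_i\le w(x)+r\}-nG_e(r)\bigr|\le\sqrt n .
\]
Let $N(u)=\#\{k:F_k\le u\}$. Let $J(u)=\#\{k:F_k\le u<A_k\}$, which is the number of idle servers at time $u$. Put
\[
B(u)=\#\{k:B_k\le u\}=N(u)-J(u)\quad(u\ge w),\qquad B(u)=n(u-w)\quad(u<w),
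\]
\[
\xi_m(u)=\sum_{k\le m}\bigl(\one\{D_k\le u\}-G(u-B_k)\bigr),\qquad\zeta_0(u)=\#\{i:x_i\le u\}-nG_e(u-w),
\]
and $\zeta=\zeta_0+\xi_\infty$. We have $|\zeta_0|\le\sqrt n\,\Phi(x)$, and $\zeta_0$ vanishes outside $[w,w+b]$. Since $N(u)=\#\{i:x_i\le u\}+\#\{k:D_k\le u\}$,
\begin{equation}\label{N}
N(u)=n+\int B(u-s)\,G(ds)+\zeta(u),\qquad u\ge w .
\end{equation}
Let $I_j=[w+j,w+j+1]$ for $j\ge0$. Only terms with $B_k\in[u-b,u]$ contribute to $\xi_m(u)$, so Lemma \ref{L2} gives
\begin{equation}\label{xi}
\sup_m\sup_{u\in I_j}|\xi_m(u)|\le\eta_j\sqrt n .
\end{equation}

\begin{lemma}\label{L3}
For every $j\ge0$,
\[
\sup_{t\in I_j}\bigl(J(t)+|\zeta(t)|\bigr)\le\sqrt n\,\bigl(C\Phi(x)\one\{j\le2b\}+C\beta^-+\eta_j\bigr).
\]
\end{lemma}

\begin{proof}
The bound for $\zeta$ follows from \eqref{xi}. Let $t\in I_j$ and $J(t)>0$. Then $B(t)=A(t)$. There are two cases.

First suppose that $V_1\le K$ throughout $[(t-b)^+,t]$. For $0\le s\le b$,
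\[
B(t)-B(t-s)\ge\Pi((t-s)^+,t]+n(s-t)^+\ge\min\{\lambda,n\}s-\eta\sqrt n .
\]
By \eqref{N}, $J(t)\le(n-\lambda)^++\zeta(t)+\eta\sqrt n$.

Otherwise let $s=\sup\{r\le t:V_1(r)>K\}$, so that $s\ge t-b$. At time $s$ all elements of the pool are at least $s+K$. Hence $w\le s+K\le t$ and $N((s+K)-)\le A(s)$. All arrivals in $(s,t]$ are admitted, and therefore
\begin{equation}\label{idle}
J(t)\le N[s+K,t]-\Pi(s,t].
\end{equation}
Here and below we identify nondecreasing functions with measures. By \eqref{N},
\[
N[s+K,t]=\int B[s+K-r,t-r]\,G(dr)+\zeta(t)-\zeta((s+K)-).
\]
Let $\nu=\nu([w+j-2b,w+j+1])$. The integral is at most $(n+\|g\|_\infty\nu)(t-s)$. By Lemma \ref{L1} there is a constant $C_1$ such that $n+\|g\|_\infty\nu\le C_1n$ except on an event of probability $e^{-cn}$.

If $\lambda>C_1n$, thin $\Pi$ to rate $C_1n$. Off the exceptional event, \eqref{idle} then gives $J(t)\le2\sup_{[t-b,t]}|\zeta|+\eta\sqrt n$, left limits included. On that event use $J\le n$, and note that $\sqrt n$ times its indicator is an $\eta$.

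If $\lambda\le C_1n$, observe that a customer who starts service in $[u,v]$ has arrived in $[u-K,v]$. Since $K\le t-s\le b$, \eqref{poi} yields
\[
B[s+K-r,t-r]\le\max\{\lambda,n\}(t-s)+\eta\sqrt n .
\]
Thus $J(t)\le b(n-\lambda)^++2\sup_{[t-b,t]}|\zeta|+\eta\sqrt n$.
\end{proof}

\subsection{The shape of the workload vector}

Let $f(u)=B(u)-n(u-w)$ and $q=(\zeta-J)\one_{[w,\infty)}$. Equation \eqref{N} says that
\begin{equation}\label{ren}
f=f*G+q,\qquad\text{that is,}\qquad f=q+h*q,\quad h=\sum_{i\ge1}g^{*i}.
\end{equation}
Since $g$ is bounded and has compact support, the renewal density satisfies $|h(u)-1|\le Ce^{-cu}$ for $u\ge0$ \cite[Ch.~VII.2]{As}. Write $(h*q)(u)=\int_w^uq(v)\,dv+\int_w^u(h(u-v)-1)q(v)\,dv$. Lemma \ref{L3} then gives
\begin{equation}\label{osc}
\sup_{u\in I_j}\osc_{[u-2b,u+2b]}f\le\sqrt n\,\bigl(Ce^{-cj}\Phi(x)+C\beta^-+\eta_j\bigr).
\end{equation}
We abbreviate $\Phi(V(t))$ to $\Phi_t$.

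\begin{prop}\label{P1}
For every $x\in\X$ and every real $v$ there is an $\eta$ such that, simultaneously for all $t\ge0$,
\[
\Phi_t\le C\Bigl(e^{-c(U(t)-w)}\Phi(x)+\beta^-+\log(2+|U(t)-v|)\Bigr)+\eta .
\]
\end{prop}

\begin{proof}
Let $u=U(t)$ and $0\le r\le b$. We have $B_k\le u$ for $k\le A(t)$ and $B_k\ge u$ for $k>A(t)$. Hence
\begin{align*}
\#\{i:V_i(t)>W(t)+r\}&=\#\{i:x_i>u+r\}+\#\{k\le A(t):D_k>u+r\}\\
&=\int_r^b\bigl(A(t)-B(u+r-s)\bigr)G(ds)-\zeta_0(u+r)-\xi_{A(t)}(u+r).
\end{align*}
Now $B(u-)\le A(t)\le B(u)$ and $\int_r^b(s-r)\,G(ds)=1-G_e(r)$. Therefore
\begin{equation}\label{phi}
\sqrt n\,\Phi_t\le\osc_{[u-b,u]}f+\sup_{0\le r\le b}\bigl(|\zeta_0(u+r)|+|\xi_{A(t)}(u+r)|\bigr).
\end{equation}
By \eqref{xi} and \eqref{osc}, $\Phi_t\le Ce^{-cj}\Phi(x)+C\beta^-+\eta_j$ whenever $U(t)\in I_j$. For large $C$, a union bound shows that $\sup_j\bigl(\eta_j-C\log(2+|w+j-v|)\bigr)^+$ is an $\eta$.
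\end{proof}

Next we consider the position of the workload vector. Put $X(t)=\sqrt n\,W(t)\in[0,\kappa]$ and
\[
Y(t)=n^{-1/2}\bigl(\text{work offered in }(0,t]-nt\bigr).
\]
This is a L\'evy process with mean $\beta t$ and variance at most $b^2(1+|\beta|)t$. Let $(\Delta,\tilde Y)$ be either $(X,Y)$ or $(\kappa-X,-Y)$. If $\Delta>0$ on $(s,t]$, then
\begin{equation}\label{work}
\Delta(t)-\Delta(s)\le\tilde Y(t)-\tilde Y(s)+b\Phi_s+b\Phi_t .
\end{equation}
Indeed, $n^{-1/2}\sum_iV_i(t)$ differs from $X(t)+\sqrt n\int r\,G_e(dr)$ by at most $b\Phi_t$. In the first case all servers are busy on $(s,t]$, and in the second all arrivals are admitted.

We often take for $s$ the last zero of $\Delta$ in a given interval. If $\Delta$ jumps away from $0$ at that time, $s$ is to be read as $s-$. Both \eqref{work} and Proposition \ref{P1} remain valid with this reading.

\begin{lemma}\label{L4}
The displacement $\Omega(t)=\sup_{s\le t}|X(s)-X(0)|$ satisfies
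\[
\EE_x\Omega(t)\le C\bigl(1+\Phi(x)+\beta^-+\sqrt t+|\beta|t\bigr).
\]
\end{lemma}

\begin{proof}
Use \eqref{work} for both choices of $\Delta$, from the last zero or, if there is none, from time $0$. This gives $\Omega(t)\le\osc_{[0,t]}Y+2b\sup_{s\le t}\Phi_s$. By Proposition \ref{P1} with $v=w$,
\[
\sup_{s\le t}\Phi_s\le C\bigl(\Phi(x)+\beta^-+\log(2+t+\Omega(t))\bigr)+\eta .
\]
Absorb the logarithm of $\Omega(t)$ into the left-hand side, and apply Doob's inequality to $Y$.
\end{proof}

\section{The rate of convergence to equilibrium}

\begin{theorem}\label{T1}
Assume {\rm(A)}. There are constants $c,C>0$, depending only on $G$, such that for all $n\ge1$, $\lambda>0$ and $0\le K<\infty$,
\[
1-\rho\ge c\,\Gamma\qquad\text{and}\qquad\int d(x,t)\,\pi(dx)\le Ce^{-c\Gamma t},\quad t\ge0 .
\]
Conversely, if $\Gamma\le c$, then $\int d(x,t)\,\pi(dx)\ge1/10$ for $t\le c/\Gamma$.
\end{theorem}

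We distinguish two regimes by means of a constant $M\ge1$, which is chosen in the next subsection.

\subsection{Light traffic}\label{light}

Suppose that $\lambda(1+M/\sqrt n)<n$, and put $\alpha=1-\lambda/n=|\beta|/\sqrt n$. Then $|\beta|\ge M/(1+M)\ge1/2$ and $n\alpha\ge\lambda M/\sqrt n$, so that $(n\alpha)^2\ge\lambda M/2$. In this subsection constants do not depend on $M$ until it is fixed.

Let $\tau_i$ and $\hat S_i$ be the arrival times and requirements of all customers, extended to the whole time axis. Put $\ell=b+1$, $L_j=[j\ell,(j+1)\ell]$ and $m_j=\sup_{L_j}W$. The release times present at time $j\ell$ are at most $(j+1)\ell+m_j-1$. A customer admitted at $\tau_i$ creates the release time $\tau_i+W(\tau_i-)+\hat S_i$.

Call $j$ \emph{good} if
\[
\#\{i:\tau_i\le t<\tau_i+\hat S_i+\alpha/2\}<n\qquad\text{for all }t\in L_{j+1}.
\]
We claim that then
\begin{equation}\label{good}
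V_1(t)\le(m_j-\alpha/2)^+,\qquad t\in L_{j+1}.
\end{equation}
Indeed, as long as $W(\tau_i-)\le m_j$ for all arrivals in $(j\ell,t]$, fewer than $n$ release times exceed $t+(m_j-\alpha/2)^+$. So \eqref{good} follows by induction over the arrivals.

The count above is a stationary $M/G/\infty$ process with mean $\lambda(1+\alpha/2)\le n-n\alpha/2$. Its increments are differences of two Poisson processes of rate $\lambda$. By Doob's inequality, $j$ fails to be good with probability at most $C\lambda/(n\alpha)^2\le C/M$.

The same induction shows that $W(t)\le m_j+r(t-j\ell)$ on $L_{j+1}$, provided that
\[
\#\{i:\tau_i\le t<\tau_i+\hat S_i/(1+r)\}<n\qquad\text{for all }t\in L_{j+1}.
\]
For $r=z/\sqrt n\le1$ this count has mean at most $n-z\sqrt n/2$. By \eqref{poi} the proviso then fails with probability at most $Ce^{-cz}$. Use this bound with the smallest integer $z\in[1,\sqrt n]$ for which the proviso holds. If there is none, use $m_{j+1}\le m_j+b+b\,\Pi(L_{j+1})/n$, which follows by counting the total work. We obtain
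\[
m_{j+1}\le m_j+\eta_j/\sqrt n\le m_j+2\alpha\eta_j,
\]
where $\eta_j\ge1$ depends only on the input during $L_j\cup L_{j+1}$.

Let $Z_j=-1/2$ if $j$ is good and $Z_j=2\eta_j$ otherwise. Then $m_{j+1}\le(m_j+\alpha Z_j)^+$. For a small constant $\vartheta$ we have $\EE e^{2\vartheta Z_j}\le e^{-\vartheta}+C/\sqrt M$. We now fix $M$ so that this is less than $1$. The $Z_j$ with even indices are i.i.d., and so are those with odd indices. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Z}
\EE\exp\bigl(\vartheta(Z_0+\dots+Z_{k-1})\bigr)\le e^{-ck}.
\end{equation}

Drive two copies by the same input, and let $m$ be the larger of their values of $m_0$. Let $k\ge1$ be the first index with $m+\alpha(Z_0+\dots+Z_{k-1})\le0$. Then $k-1$ is good and $m_{k-1}\le\alpha/2$ in both copies. By \eqref{good}, both copies admit and serve at once every customer arriving in $L_k$. So they coincide at the end of $L_k$. Since $m\le K$ and $K/\alpha=\kappa/|\beta|$, \eqref{Z} gives
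\begin{equation}\label{lightbound}
d(t)\le C\exp(\vartheta\kappa/|\beta|-ct).
\end{equation}

For a stationary copy, iterating backwards gives $m_0\le\alpha\sup_{k\ge0}(Z_{-k}+\dots+Z_{-1})$. Hence $\PP(m_0>\alpha z)\le Ce^{-\vartheta z}$. Starting the two copies independently from $\pi$, we get $\int d(x,t)\,\pi(dx)\le Ce^{-ct}$. This proves the first two assertions of Theorem \ref{T1} in light traffic.

\subsection{The coupling}

In the rest of Section 3 we assume that
\begin{equation}\label{heavy}
\lambda(1+M/\sqrt n)\ge n .
\end{equation}
Then $\beta^-\le M$, and Lemma \ref{L1}(b) applies with $c_0=1/(1+M)$.

\begin{lemma}\label{L5}
Let $t\ge C$ and $\delta\le c\sqrt{t/n}$. Let $x\in\X$, and suppose that $\lambda\le n$ or $K-w(x)\le3t$. Let $V'$ be defined by \eqref{rec} from a time $A_0'\in[-\delta,\delta]$ and an ordered pool $x'$ with $\max_i|x_i'-x_i|\le\delta$. Then the laws of $V(t)$ and $V'(t)$ are at total variation distance at most $1/4$.
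\end{lemma}

\begin{proof}
Put
\[
\epsilon=\frac{2\delta}{\gamma t},\qquad\sigma=(w+\gamma t-t)^+\in[0,K],\qquad\chi(u)=\epsilon(t-u)^+,\qquad\varphi(u)=\chi(u-\sigma).
\]
We may assume that $\epsilon\le1/2$ and $\gamma t\ge2b$. Note that $\chi(u)\le\varphi(u)\le\chi(u-K)$.

Say that $p'$ is \emph{$\varphi$-close} to $p$ if $|p'-p|\le\varphi(p)$, and likewise for $\chi$. The maps $u\mapsto u\pm\varphi(u)$ and $u\mapsto u\pm\chi(u)$ are increasing. So closeness is preserved by maxima, minima and sorting.

We construct inputs $E_k',S_k'$ for the second system such that, as long as $A_k\le t$, the time $A_k'$ is $\chi$-close to $A_k$ and the ordered pools are $\varphi$-close. This holds for $k=0$, since $\chi(0)\ge\delta$ and $\varphi(w+b)\ge\epsilon(\gamma t-b)\ge\delta$.

Suppose it holds after step $k-1$. Let $o=\max\{A_{k-1},F_k-K\}$, and define $o'$ likewise. Then $o'$ is $\chi$-close to $o$. If $o\ge t$, then $o'=o$, and neither system admits another customer by time $t$. If $o<t$, put
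\[
E_k'=rE_k,\qquad r=\frac{t-o'}{t-o}\in[1-\epsilon,1+\epsilon].
\]
Then $t-A_k'=r(t-A_k)$. So either both admissions take place after time $t$, or $A_k'$ is $\chi$-close to $A_k$.

In the latter case $B_k'$ is $\varphi$-close to $B_k$. Let $s_k$ be the number of least modulus with $|B_k'+s_k-B_k|\le\varphi(B_k+b)$, and put $S_k'=S_k+s_k$. Then $|s_k|\le\epsilon b$. Since $D_k\le B_k+b$, the time $D_k'$ is $\varphi$-close to $D_k$. This completes the induction. Inputs not specified here are left unchanged, and \eqref{rec} makes sense even if $S_k'<0$.

Both systems thus admit the same number of customers by time $t$. If $\sigma=0$, release times beyond $t$ agree, and the others are at most $t$ in both systems. If $\sigma>0$ and $U(t)\ge w+\gamma t=t+\sigma$, then $\varphi$ vanishes on the whole pool. In both cases $V'(t)=V(t)$. By Lemma \ref{L1}(b) the remaining event has probability at most $1/16$.

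We have $\EE A(t)\le Cnt$. This is clear if $\lambda\le n$, and otherwise $A(t)\le\nu([w,w+4t])$. So there is an $m\le Cnt$ with $\PP(A(t)\ge m)\le1/16$. We carry out the construction only for $k\le m$.

It remains to compare the law of $(E_1',S_1',\dots,E_m',S_m')$ with that of the true input. The primed variables determine the unprimed ones successively. Given its predecessors, each primed variable is either an exponential variable rescaled by $r$ or a service time shifted by $s_k$. Its Hellinger affinity $\int\sqrt{dP\,dQ}$ with the true law is at least $1-C\epsilon^2$. In the first case the affinity equals $2\sqrt r/(1+r)$, and in the second we use \eqref{shift}.

Integrating from the last variable to the first, we see that the joint laws have affinity at least $1-Cm\epsilon^2$. Their total variation distance is therefore at most $C\epsilon\sqrt m\le C\delta\sqrt{n/t}\le1/8$. The three errors add up to $1/4$.
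\end{proof}

Two typical states need not be close in the maximum norm, because their largest coordinates are sparse. The next lemma removes this obstacle.

\begin{lemma}\label{L6}
Let $R\ge1$ and $t\ge CR^2$. Let $x,y\in\X$ be such that $\Phi(x)$, $\Phi(y)$ and $\sqrt n\,|w(x)-w(y)|$ are at most $R$. Suppose that $\lambda\le n$ or $K-w(x)\le t$. Then
\[
\|\PP_x(V(t)\in\cdot)-\PP_y(V(t)\in\cdot)\|_{TV}\le1/2 .
\]
\end{lemma}

\begin{proof}
In the system started at $x$, call $D_k$ \emph{short} if $S_k<a$. Let $N^\circ(I)$ count the release times in $I$ that are not short, the $x_i$ included. By Lemma \ref{L3} and \eqref{osc}, uniformly in the intervals $I\subset[w,w+2b]$,
\[
N(I)\ge n|I|-(CR+\eta)\sqrt n .
\]
By Lemma \ref{L2} and \eqref{osc}, the number of short release times in $I$ is at most
\[
\int_0^a\nu(I-s)\,G(ds)+\eta\sqrt n\le n|I|/2+(CR+\eta)\sqrt n .
\]
Hence, for a suitable $\delta_1=CR/\sqrt n$, the following holds with probability at least $7/8$:
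\begin{equation}\label{dense}
N^\circ(I)\ge m:=2R\sqrt n\qquad\text{for all intervals }I\subset[w,w+2b]\text{ of length }\delta_1 .
\end{equation}
If $\delta_1>a/2$, then $\max_i|x_i-y_i|\le b+R/\sqrt n\le CR/\sqrt n$, and Lemma \ref{L5} applies directly. So let $\delta_1\le a/2$.

Put $\delta_0=|w(x)-w(y)|$. For all $v$,
\[
\#\{y_i\le v+\delta_0\}\ge\#\{x_i\le v\}-m,\qquad\#\{y_i<v-\delta_0\}\le\#\{x_i<v\}+m .
\]
Run \eqref{rec} from $x$ and from $y$ with the same $E_k,S_k$, and mark the second system by primes. Let $\delta(u)=\delta_0+\delta_1+2\delta_1(u-w)/a$. We claim that, on the event \eqref{dense},
\begin{equation}\label{claim}
|F_k'-F_k|\le\delta(F_k)\qquad\text{whenever }F_k\le w+b .
\end{equation}
Suppose this holds for all $j<k$. By \eqref{rec}, $|A_j'-A_j|$ and $|D_j'-D_j|$ are at most $\delta(F_j)$ for $j<k$. Put $u=F_k$, and recall that $F_k'$ is the $k$th smallest of $y_1,\dots,y_n,D_1',\dots,D_{k-1}'$.

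We count how many of these numbers are at most $u+\delta(u)$. They include at least $\#\{x_i\le u+\delta_1\}-m$ of the $y_i$, and every $D_j'$ with $j<k$ and $D_j\le u$. They also include every $D_j'$ for which $D_j\in(u,u+\delta_1]$ is not short. Indeed, in that case $F_j\le u-a/2$, so $j<k$ and $\delta(F_j)\le\delta(u)-\delta_1$. The count is thus at least $k+N^\circ(u,u+\delta_1]-m\ge k$.

Next we count how many are less than $u-\delta(u)$. If $u-\delta_1<w$ there are none, since all of them are at least $w(y)$. Otherwise they include at most $\#\{x_i<u-\delta_1\}+m$ of the $y_i$. If $D_j'<u-\delta(u)$, then $D_j<u$. If moreover $D_j$ is not short, then $F_j<u-a$ and so $D_j<u-\delta_1$. The count is thus at most $k-1-N^\circ[u-\delta_1,u)+m\le k-1$. This proves \eqref{claim}.

Stop after step $k^*=N(w+b)$, and put $\delta=\delta(w+b)\le CR/\sqrt n$. The first pool now consists of the $n$ largest of $D_1,\dots,D_{k^*}$, and these exceed $w+b$. The second consists of the $n$ largest of $y_1,\dots,y_n,D_1',\dots,D'_{k^*}$, where $y_i\le w+b+\delta_0$. So on the event \eqref{dense} the ordered pools differ by at most $\delta$, and so do $A_{k^*}$ and $A'_{k^*}$.

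We have $A_{k^*}\le b+\sum_{k\le k^*}E_k$ and $k^*\le n+\nu([w,w+b])$. By Wald's identity $\EE A_{k^*}\le C$, and hence $\PP(A_{k^*}>t/2)\le1/8$.

Finally, raise every release time that lies below the last admission epoch of its system to that epoch. This affects neither the future nor the bound $\delta$. Move the origin to $A_{k^*}$ and apply Lemma \ref{L5} with time $t-A_{k^*}\ge t/2$. Its hypothesis holds because $W(A_{k^*})\ge w-t/2$. The total error is $1/8+1/8+1/4$.
\end{proof}

\subsection{Critical and heavy traffic}\label{drift}

Put $T=1/\Gamma\ge1$. If $\kappa^2>2T$, then $|\beta|\ge(2T)^{-1/2}$. From now on we take $(\Delta,\tilde Y)=(X,Y)$ if $\lambda\le n$, and $(\Delta,\tilde Y)=(\kappa-X,-Y)$ otherwise. Thus $\tilde Y$ has drift $-|\beta|$. Let $w^*\in\{0,K\}$ be the value of $W$ at which $\Delta=0$. Regarding $\Delta$ as a function of the state, define
\[
H(x)=\Delta(x)+Q\Phi(x),\qquad\LL(x)=\exp\bigl(\theta H(x)/\sqrt T\bigr).
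\]

\begin{lemma}\label{L7}
There are constants $Q\ge2$, $\theta>0$ and $C_0$, depending only on $G$, such that
\[
\EE_x\LL(V(t))\le\tfrac12\LL(x)+C_0\qquad\text{for all }x\in\X\text{ and }t\ge CT .
\]
\end{lemma}

\begin{proof}
We first choose $Q$ large, then $\theta$ small, and then $t/T$ large. Write $H_t=H(V(t))$.

On the event $U(t)\le w+\gamma t$ we have $H_t\le H_0+\sqrt n\,(t+Q)$. By Lemma \ref{L1}(b), this event contributes at most $\LL(x)/8$ to the expectation. We now work on its complement. There Proposition \ref{P1} gives, for any fixed $v$,
\begin{equation}\label{phit}
(Q+b)\Phi_t\le\Phi(x)+\tfrac12|U(t)-v|+\eta .
\end{equation}

If $\kappa^2\le2T$, take $v=t+w$. Then $H_t\le\Phi(x)+C\sqrt T+\eta$. Since $\Phi(x)\le H_0/2$, the contribution is at most $C\LL(x)^{1/2}\le\LL(x)/8+C_0$.

Now let $\kappa^2>2T$. For $0<\vartheta\le c/\sqrt T$,
\begin{equation}\label{levy}
\log\EE e^{\vartheta\tilde Y(1)}\le-\vartheta|\beta|+C\vartheta^2(1+|\beta|)\le-\vartheta|\beta|/2 .
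\end{equation}
By time reversal and Doob's inequality, the variable
\[
Y^*=\sup_{s\le t}\bigl(\tilde Y(t)-\tilde Y(s)+|\beta|(t-s)/2\bigr)
\]
satisfies $\PP(Y^*>z)\le e^{-cz/\sqrt T}$. We also have
\begin{equation}\label{log}
C\log(2+r)\le|\beta|r/4+C'\sqrt T,\qquad r\ge0 .
\end{equation}

Suppose first that $\Delta$ has a zero in $[0,t]$, and let $s$ be the last one. Take $v=t+w^*$. Then $|U(s)-v|=t-s$ and $|U(t)-v|\le\Delta(t)$. By \eqref{work}, \eqref{log} and Proposition \ref{P1},
\[
\Delta(t)\le Y^*+C\Phi(x)+C\sqrt T+\tfrac12\Delta(t)+\eta,
\]
where the coefficient of $\Phi(x)$ does not depend on $Q$. Together with \eqref{phit} this gives, for large $Q$,
\[
H_t\le3Y^*+H_0/2+C\sqrt T+\eta .
\]
By the Cauchy--Schwarz inequality, the contribution is again at most $C\LL(x)^{1/2}\le\LL(x)/8+C_0$.

Suppose finally that $\Delta$ has no zero in $[0,t]$. Put $e=\Delta(t)-\Delta(0)$ and take $v=t+w$, so that $|U(t)-v|\le|e|$. By \eqref{work} and \eqref{phit},
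\[
e-|e|/2\le R:=\tilde Y(t)+(b+1)\Phi(x)+\eta .
\]
Considering the two signs of $e$, we find $e+|e|/2\le\max\{3R,R/3\}$. If $Q\ge3b+4$, another use of \eqref{phit} gives
\[
H_t-H_0\le\max\{3\tilde Y(t),\tilde Y(t)/3\}+\eta .
\]
By \eqref{levy} the contribution is at most $C\LL(x)e^{-c\theta t/T}\le\LL(x)/8$.
\end{proof}

We conclude by the argument of Hairer and Mattingly \cite{HM}. If $\LL(x)+\LL(y)\le8C_0$, then $H(x),H(y)\le C\sqrt T$. So for a suitable $t_0=CT$ both Lemma \ref{L7} and, for such pairs, Lemma \ref{L6} apply at time $t_0$.

Couple the laws at time $t_0$ maximally, and consider the cost
\[
\one\{x\ne y\}\Bigl(1+\frac{\LL(x)+\LL(y)}{16C_0}\Bigr).
\]
Its expectation is multiplied by at most $5/8$ if $\LL(x)+\LL(y)\le8C_0$, and by at most $11/12$ otherwise. Since $\LL$ is bounded, Lemma \ref{L7} also gives $\int\LL\,d\pi\le2C_0$. Therefore
\begin{equation}\label{harris}
d(x,t)\le C\LL(x)e^{-c\Gamma t}.
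\end{equation}
Taking the supremum over $x$, or integrating with respect to $\pi$, we obtain the first two assertions of Theorem \ref{T1}.

\subsection{The converse}

Let $T$ be large. Then $|\beta|\le T^{-1/2}$, $\kappa\ge\sqrt T$, and \eqref{heavy} holds. Consider the stationary process. We know that $\EE\Delta(0)\le C\sqrt T$. Apply Proposition \ref{P1} with $v=t+w$, use $|U(t)-v|\le\Delta(0)+\Delta(t)$, and let $t\to\infty$. This gives $\EE\Phi_0\le C\log T$. By Lemma \ref{L4},
\begin{equation}\label{slow}
\EE\Omega(t)\le C(\log T+\sqrt t),\qquad t\le T .
\end{equation}

Let $t=\epsilon T$, where $\epsilon$ is a small constant and $T$ is large in terms of $\epsilon$. Let $I$ be an interval of length $\sqrt t/20$. Then $I$ lies below $3\kappa/4$ or above $\kappa/4$. Consider the first case; the second is symmetric.

With probability at least $0.9$ we have both $\Omega(t)<\kappa/4$ and $b\Phi_0+b\Phi_t\le\sqrt t/20$. If in addition $X(0)\in I$, then \eqref{work} gives $X(t)-X(0)\ge Y(t)-\sqrt t/20$. The process $Y$ has jumps of size at most $b$, and $Y(t)$ has variance at least $t/2$ and mean of modulus at most $\sqrt{\epsilon t}$. By the central limit theorem $\PP(Y(t)>\sqrt t/10)\ge0.4$. Hence
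\[
2\PP(X(0)\in I)-1\le\PP(X(0)\in I,\,X(t)\in I)\le0.7,
\]
so that $\PP(X(0)\in I)\le0.85$ for every such $I$.

On the other hand, \eqref{slow} shows that for $s\le cT$, with probability at least $0.95$, $X(s)$ lies in the interval of this length centered at $X(0)$. Thus $\int d(x,s)\,\pi(dx)\ge1/10$. The proof of Theorem \ref{T1} is complete.\qed

\section{The mixing time}

\begin{theorem}\label{T2}
Assume {\rm(A)}. There are constants $c,C>0$, depending only on $G$, such that for all $n\ge1$, $\lambda>0$ and $0\le K<\infty$,
\[
c\bigl(1+\log(1+\beta_*)+\Theta\bigr)\le\tmix\le C\bigl(1+\log(1+\beta_*)+\Theta\bigr).
\]
\end{theorem}

\subsection{The upper bound}

In light traffic $|\beta|\ge1/2$, so $\kappa/|\beta|\le4+\Theta$, and the bound follows from \eqref{lightbound}. Now assume \eqref{heavy}. We proceed in three steps.

{\bf Step 1.} We show that at time $t_1=3b+2$, for every initial state,
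\begin{equation}\label{step1}
\Phi_{t_1}\le C\bigl(\beta_*+\min\{\kappa,\sqrt n\}\bigr)+\eta .
\end{equation}
Since $\Phi\le\sqrt n$, we may assume that $K<1$ and $\lambda<2n$. Customers starting service in $(u,v]$ have arrived in $[u-K,v]$. So \eqref{poi} gives
\[
f(v)-f(u)\le\Lambda:=\sqrt n\,(C\beta^++C\kappa+\eta),\qquad w\le u\le v\le t_1+1 .
\]
For $w+2b+1\le u\le t_1+1$, \eqref{ren} and Lemma \ref{L3} give
\[
\int\bigl(f(u-s)-f(u)\bigr)G(ds)=-q(u)\le\eta\sqrt n .
\]
Let $0\le r\le a$. The integrand is always at least $-\Lambda$, and for $s\ge a$ it is at least $f(u-r)-f(u)-\Lambda$. Hence $f(u-r)-f(u)\le2\Lambda+2\eta\sqrt n$. So the oscillation of $f$ on $[t_1-b,t_1+1]$ is at most $C\Lambda+\eta\sqrt n$. Since $U(t_1)\in[t_1,t_1+1]$, \eqref{phi} yields \eqref{step1}.

{\bf Step 2.} We show that if $t\ge C\bigl(\Theta+\log(2+\Phi(x))\bigr)$, then $H_t\le C\sqrt T$ with probability at least $0.95$.

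By Lemma \ref{L1}(b), with probability at least $0.99$ the term containing $\Phi(x)$ in Proposition \ref{P1} is at most $1$ at all times after $t/2$. We work on this event and take $v=t+w^*$. Then $\Phi_t\le\Delta(t)+\eta$, so it suffices to bound $\Delta(t)$. If $\kappa^2\le2T$ there is nothing to prove.

Otherwise $\kappa|\beta|\ge1$, so that $\Theta=\kappa/|\beta|$. Let $s$ be the last zero of $\Delta$ in $[t/2,t]$, and let $s=t/2$ if there is none. We have $|U(s)-v|\le t-s+\Delta(s)$. By \eqref{work}, \eqref{log} and Proposition \ref{P1},
\[
\tfrac12\Delta(t)\le2\Delta(s)-|\beta|(t-s)/4+Y^*+C\sqrt T+\eta .
\]
Either $\Delta(s)=0$, or $s=t/2$ and $2\Delta(s)\le2\kappa\le|\beta|t/8$. In both cases $\Delta(t)\le2Y^*+C\sqrt T+\eta$, as required.

{\bf Step 3.} By \eqref{harris}, from a state with $H\le C\sqrt T$ the distance to $\pi$ is at most $0.05$ after time $CT$. Combining the three steps by the Markov property, we get
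\[
\tmix\le C\Bigl(T+\Theta+\log\bigl(2+\beta_*+\min\{\kappa,\sqrt n\}\bigr)\Bigr).
\]
Here $T\le1+\min\{\kappa^2,\beta^{-2}\}\le1+\Theta$. If $\beta\ge\sqrt n$ or $\kappa\le1$, the logarithm is at most $C+\log(1+\beta_*)$. Otherwise $\kappa\le(1+|\beta|)\Theta\le(1+M+\beta_*)\Theta$. The upper bound follows.

\subsection{The lower bound}

We treat the three terms separately. In each case we find two initial states whose laws at time $t$ are at distance greater than $1/2$, so that $d(t)>1/4$.

{\bf The constant term.} Start with all coordinates equal to $K+b$, or with all equal to $K+b/2$. Up to time $b/2$ the two motions are deterministic and distinct.

{\bf The term $\Theta$.} We may assume that $\Theta$ is large. Then $\kappa$ is large and $|\beta|\le\kappa/\Theta$. Using the quantiles of $G_e$, choose two states with $\Phi\le1$, one with $w=0$ and one with $w=K$. For $t=\epsilon\Theta$ and small $\epsilon$, Lemma \ref{L4} gives
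\[
\EE\Omega(t)\le C(1+\kappa/\Theta+\sqrt\epsilon\,\kappa)\le\kappa/20
\]
for both. The event $\{X(t)<\kappa/2\}$ therefore has probability at least $0.9$ from the first state and at most $0.1$ from the second.

{\bf The logarithmic term.} We may assume that $\beta_*$ is large. The function $1-\EE e^{-zS_1}$ is entire of exponential type and has a simple zero at $0$. If it had no other zero, Hadamard's theorem would give it the form $ze^{\alpha z}$. This is impossible, because it tends to $1$ as $z\to+\infty$. So we can fix $z\ne0$ with $\EE e^{-zS_1}=1$. As $G$ has a density, $\operatorname{Re}z<0$.

Put $\Xi(t)=\sum_ie^{-z(V_i(t)-K)}$. Following $e^{-zt}\Xi(t)$ between and across admissions, we find
\begin{equation}\label{Xi}
\Xi(t)=e^{zt}\Xi(0)-z\int_0^te^{z(t+K-s)}J(s)\,ds+\sum_{k:A_k\le t}e^{z(t+K-B_k)}\bigl(e^{-zS_k}-1\bigr).
\end{equation}
The last sum has martingale differences as terms, and $B_k\le t+K$ in it. By Lemma \ref{L1}(a) its second moment is at most $Cn$.

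Let $\mu$ be the uniform distribution on $[0,r_0]$, where $r_0\le b$ is so small that $\int e^{-zr}\mu(dr)\ne0$. Let $x_i-K$ be the $(i-1)/n$-quantile of $(1-p)G_e+p\mu$, where $p=0$ or $p=\epsilon\beta_*/\sqrt n$. Then $w=K$ and $\Phi(x)\le1+\epsilon\beta_*$. Up to an error of at most $1$, the function $\zeta_0$ is Lipschitz with constant $C\epsilon\beta_*\sqrt n$. Since $\int e^{-zr}G_e(dr)=0$,
\[
\Xi(0)=np\int e^{-zr}\mu(dr)+O(1).
\]

We claim that $\EE J(t)\le C\sqrt n$ for all $t$, provided that $\epsilon$ is small. For $t<K$ we have $J(t)=0$, and for $t\ge K+2b+1$ the claim follows from Lemma \ref{L3}.

Let $K\le t\le K+2b+1$ and $J(t)>0$, and suppose that $J\le\epsilon\beta_*\sqrt n$ before time $t$. Inequality \eqref{idle} holds with $s=\sup\{r\le t:V_1(r)>K\}$, or with $s=0$ if this set is empty. By \eqref{ren},
\[
N(u)=n(u-K)+\zeta(u)+(h*q)(u).
\]
Since $\int|g'|<\infty$, the function $h$ has bounded variation on bounded intervals. So $h*q$ is Lipschitz on $[K,t]$ with constant $C\sup_{[K,t)}|q|\le(C\epsilon\beta_*+\eta)\sqrt n$. Consequently
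\[
N[s+K,t]\le(n+C\epsilon\beta_*\sqrt n)(t-s-K)+\eta\sqrt n .
\]
By thinning and \eqref{poi},
\[
\Pi(s,t]\ge\Pi(s,t-K]\ge(n+\beta_*\sqrt n)(t-s-K)-\eta\sqrt n .
\]
If $C\epsilon\le1$, we conclude that $J(t)\le\eta'\sqrt n$, with a variable $\eta'$ that does not depend on $t$.

On the event $\eta'\le\epsilon\beta_*$ there can thus be no first time in $[K,K+2b+1]$ at which $J$ exceeds $\epsilon\beta_*\sqrt n$. So $J\le\eta'\sqrt n$ on this whole interval. On the complementary event $\Phi(x)\le1+\eta'$, and Lemma \ref{L3} gives $J\le\eta\sqrt n$ there. This proves the claim.

Now \eqref{Xi} gives $\EE|\Xi(t)-e^{zt}\Xi(0)|\le C\sqrt n$ for both initial states. Take $t=(\log\beta_*)/(2|\operatorname{Re}z|)$. Then $|e^{zt}\Xi(0)|$ is bounded if $p=0$, and is at least $c\sqrt{\beta_*n}$ if $p>0$. For large $\beta_*$ the two laws are therefore at distance at least $0.8$. This completes the proof of Theorem \ref{T2}.\qed

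\subsection{Some special cases}

In these examples $G$ is fixed and satisfies (A).

{\bf Example 1.} For one server,
\[
\tmix\asymp1+\min\Bigl\{K^2,\frac K{|\lambda-1|}\Bigr\}.
\]
For fixed $K$ the mixing time is bounded, and the gap is bounded away from zero, uniformly in $\lambda$.

{\bf Example 2.} For $K=0$ we get $\tmix\asymp1+\log(1+\beta_*)$. The mixing time stays bounded for $\lambda\le n+C\sqrt n$ and is of order $\log n$ in a fixed overload. The same holds for all thresholds $K=O(1/\sqrt n)$.

{\bf Example 3.} Fix $K>0$ and let $n\to\infty$. If $\lambda/n$ is a fixed number less than $1$, then $\tmix\asymp1$. If $|\lambda-n|\asymp\sqrt n$, then $\tmix\asymp\sqrt n$. If $|\lambda-n|=O(1)$, then $\tmix\asymp n$. If $\lambda/n$ is a fixed number greater than $1$, then $\tmix\asymp\log n$.

\section{The spectral gap for singular service distributions}

We now drop (A). The construction \eqref{rec} and the existence of $\pi$ do not depend on it. The following result applies, in particular, to every discrete distribution on $(0,b]$ with mean $1$.

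\begin{theorem}\label{T3}
Let $G$ be a distribution on $(0,b]$ with mean $1$, all of whose convolution powers are singular with respect to Lebesgue measure. Let $\lambda>n$ and $K>b$, and let $\theta>0$ solve $\lambda(1-\EE e^{-\theta S_1})=n\theta$. Then
\[
1-\rho\le r:=\frac{n\theta}{e^{n\theta(K-b)}-1}.
\]
\end{theorem}

\begin{proof}
Put $\psi(x)=1-\exp\bigl(-\theta(\sum_ix_i-nb)\bigr)$. Where $\psi>0$ all servers are busy. By the choice of $\theta$, the generator maps $\psi$ on this set to
\[
-n\theta(1-\psi(x))\one\{x_1>K\}\ge-r\psi(x).
\]
Start from a state with $\psi(x)>0$, and let $\tau$ be the time at which $\psi(V(t))$ first reaches $0$. Then $e^{r(t\wedge\tau)}\psi(V(t\wedge\tau))$ is a submartingale. Hence $\PP_x(\tau>t)\ge\psi(x)e^{-rt}$.

On $\{\tau>t\}$ no server has been idle. So $V_1(t)$ is positive, and $t+V_1(t)$ is the sum of some $x_i$ and finitely many of the $S_k$. There are countably many possible index sets, and each of these sums has a singular distribution. Hence there is a Lebesgue null set $\mathcal N\subset(0,\infty)$ such that $V_1(t)\in\mathcal N$ almost surely on $\{\tau>t\}$.

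While it is positive, $V_1$ decreases at unit speed between arrivals. So it spends no time in $\mathcal N$, and $\pi(x_1\in\mathcal N)=0$. Thus $d(t)\ge\psi(x)e^{-rt}$ and $\rho\ge e^{-r}$.
\end{proof}

{\bf Remarks.}
1. For fixed $n$ we have $\theta\sim\lambda/n$ as $\lambda\to\infty$. For singular $G$ as in Theorem \ref{T3} and $K>b$, the gap is therefore exponentially small in $\lambda$, as is the lower bound of \cite{KSW} for $n=1$. This contrasts with Example 1. Nearly periodic behavior of overloaded queues with deterministic service was described earlier by Liu and Whitt \cite{LW}.

2. For small $\Gamma$, Theorem \ref{T1} identifies $1/\Gamma$ as the order of the time over which the stationary process remembers its state. We have not proved the matching upper bound $1-\rho\le C\Gamma$ for the asymptotic gap.

3. Theorems \ref{T1} and \ref{T2} do not cover densities with jumps, such as the uniform density, nor unbounded service times. In the latter case the state space is unbounded and $d(t)=1$ for all $t$.

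\end{document}
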